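\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\DeclareMathOperator{\Size}{Size}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\inter}{int}
\newcommand{\qed}{\hfill$\square$}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{On near-optimality of barrier cuts\\ in sequential hypotheses testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each stage of the sequential test of Juditsky and Nemirovski needs a small cap of a convex body $X\subset\bbr^m$ containing a given convex set $Y$. From a $\vartheta$-self-concordant barrier for $X$ they obtain a cap whose size (the $m$-th root of its volume) is optimal within a factor $O(\vartheta)$. We prove that no deterministic method which accesses $X$ through $N\ge m$ calls to a barrier oracle can guarantee a factor below $c\min\{\vartheta/\ln^8N,\ m/\ln N\}$, even when $Y$ is a point. For $\vartheta\le m$ and $N$ polynomial in $m$, their guarantee is therefore optimal among such methods up to a power of $\ln m$. We also attain the factor $2m$ deterministically, and show that for randomized polynomial-time oracle methods the threshold is a factor 2 in volume. The algorithmic half of the last result uses the recent proof of the Kannan--Lov\'asz--Simonovits conjecture.
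\end{abstract}

\section{Introduction}
Let $X\subset\bbr^m$ be a convex body, and let $Y$ be a convex compact subset of $X$. A {\em cut} is an affine function $\ell$ which is nonnegative on $Y$, and its {\em cap} is $X_\ell=\{x\in X:\ell(x)\ge0\}$. We study the problem
\begin{equation}\tag{$*$}
\min_\ell\big\{\Size(X_\ell):=[\vol X_\ell]^{1/m}:\ \ell\ge0\hbox{ on }Y\big\}.
\end{equation}
It was posed by Juditsky and Nemirovski \cite[section 4.4]{JN}. In their sequential test, $X$ is the parameter set of a hypothesis, and $Y$ consists of the parameters which are too close to a competing hypothesis for the current sample size. The cap is the set of parameters for which the guarantee of stopping is deferred to a later stage.

Juditsky and Nemirovski expected $(*)$ to be intractable and proposed the {\em barrier cut}: take a $\vartheta$-self-concordant barrier $F$ for $X$, find its minimizer $\bar x$ on $Y$, and use $\ell(x)=\nabla F(\bar x)^T(x-\bar x)$. They proved that this solves $(*)$ within the factor
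\begin{equation}\label{JNbound}
2^{1/m}(\vartheta+2\sqrt\vartheta),
\end{equation}
and remarked that they knew of no better tractable approximation. We determine how far (\ref{JNbound}) can be improved by methods which access the data through oracles.

The main result, Theorem \ref{main}, concerns deterministic methods which learn about $X$ from $N\ge m$ queries to the barrier and its derivatives. Every such method loses, on some instance, the factor $c\min\{\vartheta/\ln^8N,\ m/\ln N\}$. On the other hand, the factor $2m$ can be attained in deterministic polynomial time. Thus for polynomial $N$ the best deterministic factor is $\min\{\vartheta,m\}$, up to a power of $\ln m$. Randomization changes the answer (Theorem \ref{rand}). For every fixed $\epsilon>0$ the factor $(2+\epsilon)^{1/m}$ is attainable in randomized polynomial time, while $(2-\epsilon)^{1/m}$ requires exponentially many oracle calls, and is NP-hard when $X$ is a cube and $Y$ is an explicitly given projection of a polyhedron.

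The closest earlier work is that of Elekes \cite{El} and B\'ar\'any and F\"uredi \cite{BF} on deterministic volume computation with a separation oracle. We borrow their adversary, which answers as if the body were a ball. Two further ingredients are needed here. First, a barrier carries global information: its Hessian at the minimizer determines $\Size(X)$ within a factor $O(\vartheta)$. So the adversary has to extend its answers to a self-concordant function at a cost which does not involve the dimension; this is Proposition \ref{ext}. Second, a method for $(*)$ need not estimate any volume. So a large and a small body consistent with the answers are not enough, and we merge them into one body which is large on one side of a hidden hyperplane and small on the other.\footnote{The merging operation is a kernel average in the sense of Bauschke and Wang \cite{BW}. The first step of the extension uses a convex envelope, as in the $C^{1,1}$ extension formula of \cite{ALM}.}

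When $Y$ is a point, $(*)$ asks for a half-space realizing its Tukey depth in $X$. Algorithms for depth are given in \cite{GN} for fixed dimension and in \cite{AR} for symmetric bodies. We know of no earlier lower bound for $(*)$, nor for volume computation with a barrier oracle. A constant factor in volume for randomized methods follows quite directly from \cite{Gr,DFK,BV}; the content of Theorem \ref{rand} is the exact constant.

Section \ref{prelim} fixes the model and recalls the calculus of self-concordant functions. In section \ref{det} we build and analyze the hard barrier. Section \ref{improve} describes the improvements over (\ref{JNbound}) which are possible, and returns to hypothesis testing. The remaining proofs are in the appendices.

\section{Preliminaries}\label{prelim}
Throughout, $m\ge2$, $|\cdot|$ is the Euclidean norm, $B$ is its unit ball, $G$ is a standard Gaussian vector, and $C,c$ are positive absolute constants whose values may change. We use the standard bound
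\begin{equation}\label{conc}
\Prob\{v^Tb>t\}\le \exp(-mt^2/2),\qquad |v|\le1,\ t>0,
\end{equation}
valid for $b$ uniform in $B$ or on its boundary.

\subsection{Instances and oracles}
As in \cite{JN}, we consider the case where $Y$ meets $\inter X$. We normalize it as
\[
0\in Y\subset X,\qquad B\subset X\subset RB,
\]
with $R$ known. Let $\pi(\ell)=\vol X_\ell/\vol X$, and let $\Opt$ be the minimum of $\pi$ over all cuts. The {\em loss} of a cut is $[\pi(\ell)/\Opt]^{1/m}$.

The set $Y$ is given by an oracle which returns a minimizer over $Y$ of a linear form. A {\em separation oracle} for $X$, called at $x$, either reports that $x\in\inter X$, or returns a closed half-space which contains $X$ and whose interior misses $x$. A {\em barrier oracle} does the same and, when $x\in\inter X$, also returns the value and all derivatives at $x$ of a fixed $\vartheta$-self-concordant barrier for $X$; the parameter $\vartheta$ is known. ``Polynomial time'' means polynomially many, in $m$ and $\ln R$, oracle calls and operations of real arithmetic.

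\subsection{Self-concordant functions}
We write $f',f'',f'''$ for the derivatives of $f$ at a point along a direction. A convex $C^3$ function on an open convex domain is {\em $M$-self-concordant} ($M$-s.c.) if it tends to $+\infty$ at the boundary points of the domain and
\begin{equation}\label{sc}
|f'''|\le M(f'')^{3/2}
\end{equation}
at all points and along all directions. It is {\em nondegenerate} if its Hessian is positive definite. A $\vartheta$-self-concordant barrier for $X$ is a 2-s.c. function $F$ on $\inter X$ with $(F')^2\le\vartheta F''$. We need three standard facts; see \cite[chapters 2 and 5]{NN} for the first two.
\begin{itemize}
\item[A.] Sums and affine substitutions preserve $M$-self-concordance. The functions $-\ln t$ on $\{t>0\}$ and $-\ln(t^2-|w|^2)$ on $\{t>|w|\}$ are 2-s.c.
\item[B.] If $f$ is nondegenerate and $M$-s.c., so is $f^*(y)=\sup_x[y^Tx-f(x)]$ on the set where it is finite.
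\item[C.] Let $\Psi(x,w)$ be nondegenerate and $M$-s.c., and let $f(x)=\min_w\Psi(x,w)$ be attained for every $x$ in the projection of the domain. Then $f$ is nondegenerate and satisfies (\ref{sc}).
\end{itemize}
To see C, let $w(x)$ be the minimizer and $d=(h,Dw(x)h)$. Differentiating the optimality condition gives $D^2\Psi[d,(0,\cdot)]=0$. Hence the second and third derivatives of $f$ along $h$ equal those of $\Psi$ along $d$.

\section{Deterministic cut selection}\label{det}
\subsection{Main result}
\begin{theorem}\label{main}
There is an absolute constant $c>0$ with the following property. Let $N\ge m\ge2$ and $\vartheta\ge1$, and fix a convex compact set $Y$ with $0\in Y\subset B$, for instance $Y=\{0\}$. Consider any deterministic method which knows $Y$, makes at most $N$ calls to a barrier oracle, and returns a cut. Then there are a convex body $X$ with $B\subset X\subset m^4B$ and a barrier oracle for $X$ with parameter $\vartheta$ for which the loss of the returned cut is at least
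\begin{equation}\label{lower}
c\min\Big\{\frac{\vartheta}{\ln^8N},\ \frac{m}{\ln N}\Big\}.
\end{equation}
\end{theorem}
Computation between the calls is unrestricted. The theorem does not cover methods which read an explicit description of $X$, and we do not claim that the exponent 8 is optimal. Note that for $Y=\{0\}$ the barrier cut attains (\ref{JNbound}) with a single call.

The proof also gives a B\'ar\'any--F\"uredi theorem for barrier oracles.
\begin{corollary}\label{volume}
Let $N\ge m\ge2$. Suppose that a deterministic method makes at most $N$ calls to a barrier oracle with parameter $\vartheta$ and, whenever $B\subset X\subset m^4B$, returns positive numbers $s_-\le\Size(X)\le s_+$. Then on some instance $s_+/s_-$ is at least {\rm(\ref{lower})}.
\end{corollary}

\subsection{Hard barrier: construction}
The building block is a self-concordant function which equals $\frac12|x|^2$ near prescribed points, but grows almost linearly in directions nearly orthogonal to all of them.
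\begin{proposition}\label{ext}
There is an absolute constant $C_0\ge1$ with the following property. Let $L=\ln N\ge4$ and $1\le H\le N^4$. Let $P\subset\bbr^m$ contain the origin and have at most $N$ points, and put $V=\{p/|p|:p\in P,\ p\ne0\}$. Then there is a smooth nondegenerate $C_0L^2$-s.c. function $\Phi$ on $\bbr^m$ such that
\begin{align}
\Phi(x)&=\tfrac12|x|^2&&\hbox{for }x\in P+B,\label{exta}\\
\Phi(x)&\le3\max_{v\in V\cup\{0\}}(v^Tx)^2+C_0L^2H&&\hbox{for }|x|\le H.\label{extb}
\end{align}
\end{proposition}
The proof is in appendix \ref{appA}.

\paragraph{Parameters.} We may assume that the first call is made at the origin, since replacing $N$ by $N+1$ affects only $c$. Put
\begin{equation}\label{par}
L=\ln N,\qquad \lambda^2=c_1\min\{\vartheta/L^8,\ m/L\},\qquad\rho=4C_0L^2\lambda,
\end{equation}
where $c_1>0$ is a sufficiently small absolute constant. We shall prove that the loss is at least $\lambda^2/600$. This is trivial for $\lambda<1$, so let $\lambda\ge1$. Then $N\ge m\ge L/c_1$ and $\vartheta\ge L^8/c_1$. For small $c_1$ it follows that
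\begin{equation}\label{par2}
L\ge4,\qquad 4\lambda\le\rho\le m^2,\qquad C_0L^2\rho+5\le2\sqrt\vartheta.
\end{equation}

\paragraph{The reference run.} Run the method on the ball $\rho B$ with the barrier
\[
F_0(x)=-\vartheta\ln(1-|x|^2/\rho^2).
\]
To a call at $x$ with $|x|<\rho$ assign the point $p=x$. To a call with $|x|\ge\rho$ assign $p=\rho x/|x|$, and answer it with the half-space $\{z:p^Tz\le\rho^2\}$. Let $P$ be the set of these points, and let $\ell(x)=u^Tx+\ell(0)$ be the returned cut. Since $0\in Y$, we have $\ell(0)\ge0$.

Let $V$ and $\Phi$ be given by Proposition \ref{ext} with $H=\lambda\rho$. By (\ref{extb}) and (\ref{par}),
\begin{equation}\label{Z}
\Phi\le\rho^2/2\quad\hbox{on}\quad Z=\{z:\ |z|\le\lambda\rho,\ \ |v^Tz|\le\rho/4\ \ \forall v\in V\}.
\end{equation}
By (\ref{exta}), $\Phi^*$ also equals $\frac12|x|^2$ on $P+B$. As $0\in P$, both $\Phi$ and $\Phi^*$ are nonnegative and have compact level sets.

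\paragraph{The hidden direction.} Let
\[
S=\{b\in B:\ |v^Tb|\le1/(4\lambda)\ \ \forall v\in V\},\qquad S_+=\{b\in S:u^Tb\ge0\}.
\]
For small $c_1$ we have $2N\exp(-m/(32\lambda^2))\le1/2$. By (\ref{conc}), the symmetric set $S$ then contains at least half of the ball and half of the unit sphere. Hence $\vol S_+\ge\frac14\vol B$, and $S_+$ contains a unit vector $e$. Writing $w=te+w_\perp$ with $w_\perp\perp e$, set
\[
\chi(w)=2t-\ln\big((1+t)^2-|w_\perp|^2\big),\qquad |w_\perp|<1+t.
\]
This function is 2-s.c., $\chi(0)=0$, and $\chi(w)\ge2t-2\ln(1+t)\ge0$.

\paragraph{The body and its barrier} are defined by
\begin{equation}\label{f}
\begin{gathered}
f(x)=\min_w\big[\Phi(x+w)+\Phi^*(x-w)+\chi(w)\big],\\
X=\{x:f(x)\le\rho^2\},\qquad F(x)=-\vartheta\ln(1-f(x)/\rho^2),
\end{gathered}
\end{equation}
where functions are $+\infty$ outside their domains. In a cone around $e$ one can take $w=x$, and there $f$ inherits the slow growth of $\Phi$. On the other side of $e^\perp$ the term $\chi$ keeps $w$ short, and $f$ inherits the fast growth of $\Phi^*$.

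\subsection{Hard barrier: analysis}
\paragraph{$F$ is a $\vartheta$-self-concordant barrier.} The bracket in (\ref{f}) is a nondegenerate $M$-s.c. function of $(x,w)$ with compact level sets, where $M=C_0L^2$. By fact C, $f$ satisfies (\ref{sc}) on its open domain. It is nonnegative, $f(0)=0$, and its level sets are compact. Hence $X$ is a convex body, $\inter X=\{f<\rho^2\}$, and $F\to+\infty$ at the boundary of $X$.

Put $g=\rho^2-f\in(0,\rho^2]$, $a=\sqrt{\vartheta f''/g}$ and $b=\sqrt\vartheta\,|f'|/g$. Then $F''=a^2+b^2$ and $(F')^2=\vartheta b^2\le\vartheta F''$. Moreover, by (\ref{par2}),
\[
|F'''|\le\frac{M\sqrt g\,a^3+3a^2b+2b^3}{\sqrt\vartheta}\le\frac{M\rho+5}{\sqrt\vartheta}\,(F'')^{3/2}\le2(F'')^{3/2}.
\]

\paragraph{The method cannot tell $X$ from the ball.} Let $x\in P+B$. The gradient inequality at $x$ gives $\Phi(x+w)+\Phi^*(x-w)\ge|x|^2$, with equality at $w=0$. Therefore
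\[
f(x)=|x|^2\quad\hbox{on }P+B.
\]
In particular $B\subset X$. By convexity $f(x)\ge|x|$ outside $B$, so $X\subset\rho^2B\subset m^4B$.

If a call of the reference run has $|x|<\rho$, then $F=F_0$ near $x$. If it has $|x|\ge\rho$, the assigned point satisfies $f(p)=\rho^2$ and $\nabla f(p)=2p$, so $X\subset\{z:p^Tz\le\rho^2\}$. Thus all answers of the reference run are valid for $(X,F)$. On an oracle which gives these answers, the method returns the same cut $\ell$.

\paragraph{The returned cap is large.} For $b\in S_+$ let $x=\frac{\lambda\rho}6(2e+b)$. Then $u^Tx\ge0$, $2x\in Z$ and $|x_\perp|\le e^Tx$. The last inequality gives $\chi(x)\le2|x|\le\lambda\rho$. Taking $w=x$ in (\ref{f}) and using (\ref{Z}), we get $f(x)\le\rho^2/2+\lambda\rho\le\rho^2$. So all these points belong to $X_\ell$, and
\begin{equation}\label{large}
\Size(X_\ell)\ge\frac{\lambda\rho}6\,4^{-1/m}\Size(B)\ge\frac{\lambda\rho}{12}\Size(B).
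\end{equation}

\paragraph{A small cap exists.} Since $Y\subset B$, the function $\ell_*(x)=1-e^Tx$ is a cut. Let $x\in X_{\ell_*}$, let $w=te+w_\perp$ be the minimizer in (\ref{f}), and put $y=x-w$. Then $\Phi^*(y)\le\rho^2$, so (\ref{Z}) gives $y^Tz\le\frac32\rho^2$ for all $z\in Z$. The polar of $Z$ is the convex hull of $(\lambda\rho)^{-1}B$ and $4\rho^{-1}K$, where $K=\conv(V\cup(-V)\cup\{0\})$. Consequently
\begin{equation}\label{y}
y\in6\rho K+\frac{3\rho}{2\lambda}B.
\end{equation}
As $e\in S$, this implies $|e^Ty|\le3\rho/\lambda$. Hence $-1<t=e^Tx-e^Ty\le4\rho/\lambda$, and $|w|\le|t|+1+t\le9\rho/\lambda$. We have shown that
\[
X_{\ell_*}\subset6\rho K+11(\rho/\lambda)B.
\]
To bound the volume we use Maurey's argument \cite{Pi}. Let $k=\lceil\lambda^2\rceil$. A point of $K$ is the mean of a distribution on $V\cup(-V)\cup\{0\}$, and the average of $k$ independent samples from it has mean squared error at most $1/k$. So $K$ is covered by $(2N)^k$ balls of radius $1/\lambda$. For small $c_1$ we have $(2N)^k\le2^m$, whence
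\begin{equation}\label{small}
\Size(X_{\ell_*})\le\Size\big(6\rho K+11(\rho/\lambda)B\big)\le34\,(\rho/\lambda)\Size(B).
\end{equation}
By (\ref{large}) and (\ref{small}), the loss of $\ell$ is at least $\lambda^2/600$. Theorem \ref{main} is proved. \qed

\paragraph{Proof of Corollary \ref{volume}.} Make the same reference run. The first two paragraphs of the analysis remain valid when $f$ is replaced by $2\Phi$ or by $2\Phi^*$. So the method gives the same output on the two bodies $\{2\Phi\le\rho^2\}$ and $\{2\Phi^*\le\rho^2\}$. The first contains $Z\supset\lambda\rho S$, and its size is at least $\frac12\lambda\rho\Size(B)$. The points of the second satisfy (\ref{y}), so by (\ref{small}) its size is at most $34(\rho/\lambda)\Size(B)$. \qed

\section{Improving on the barrier cut}\label{improve}
\subsection{Large values of $\vartheta$}
Theorem \ref{main} leaves room for improvement when $\vartheta\gg m$. The second term in (\ref{lower}) is in fact attained up to the logarithm.
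\begin{proposition}\label{twom}
Given a separation oracle for $X$ and a linear minimization oracle for $Y$, a cut with loss at most $2m$ can be found in deterministic polynomial time.
\end{proposition}
The proof is in appendix \ref{appB}.

\subsection{Randomized methods}
\begin{theorem}\label{rand}
Fix $\epsilon\in(0,1)$.

{\rm(i)} Given the oracles of Proposition \ref{twom}, a randomized method finds, with probability at least $2/3$, a cut with $\pi(\ell)\le(2+\epsilon)\Opt$. It runs in polynomial time, with the polynomial depending on $\epsilon$.

{\rm(ii)} Let $X=[-1,1]^m$. A randomized method which, for every $Y$, finds with probability at least $2/3$ a cut with $\pi(\ell)\le(2-\epsilon)\Opt$ needs at least $\frac13\exp(c\epsilon^4m)$ calls to the oracle for $Y$.

{\rm(iii)} Let $X=[-1,1]^m$, and let $Y$ be given as a projection of a rational polyhedron. Then it is NP-hard to approximate $\Opt$ within the factor $2-\epsilon$.
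\end{theorem}
Part (i) is proved in appendix \ref{appC}. Parts (ii) and (iii) come from the difficulty of maximizing a Euclidean norm over a convex set, which is known \cite{BGK,Br}; we include the short arguments.

\paragraph{Proof of (ii) and (iii).} Let $\delta=\epsilon/10$, and let $\xi$ be uniform in $X$. With a convex compact set $\mathcal W\ni0$ associate
\[
Y=\{x\in X:\ w^Tx\le1\ \ \forall w\in\mathcal W\}.
\]
If $\ell$ is a cut, Lagrange duality and the minimax theorem give $\mu\ge0$ and $w\in\mathcal W$ with $\ell(x)\ge\mu(1-w^Tx)$ on $X$. Hence $\Opt=\min_{w\in\mathcal W}\Prob\{w^T\xi\le1\}$. The variable $w^T\xi$ is symmetric and log-concave with variance $|w|^2/3$, so its density is at most $\sqrt3/|w|$. Using also Chebyshev's inequality, we get
\begin{equation}\label{gap}
\max_{\mathcal W}|w|\le\delta\ \Rightarrow\ \Opt\ge1-\delta^2,\qquad
\max_{\mathcal W}|w|\ge1/\delta\ \Rightarrow\ \Opt\le\tfrac12+2\delta.
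\end{equation}
Note that $(2-\epsilon)(\frac12+2\delta)<1-\delta^2$.

For (ii), compare $\mathcal W_0=\delta B$ with $\mathcal W_1=\conv(\mathcal W_0\cup\{e/\delta\})$, where $e$ is a uniformly random unit vector. The associated sets are $Y_0=X\cap\delta^{-1}B$ and $Y_1=\{x\in Y_0:e^Tx\le\delta\}$. An answer of the oracle for $Y_0$ is valid for $Y_1$ unless the returned point lies outside $Y_1$. By (\ref{conc}), two runs with $N$ calls and the same random seed can thus be made to agree except with probability $N\exp(-m\delta^4/2)$. By (\ref{gap}), no output is correct for both instances, so this probability is at least $1/3$.

For (iii) we use Label Cover \cite{Raz,Fe}. An instance is a biregular bipartite graph with a map $\phi_{ij}:\Sigma\to\Sigma'$ on each edge $(i,j)$. A labeling $(a_i),(b_j)$ satisfies the edge if $\phi_{ij}(a_i)=b_j$. For every $\gamma>0$ there are finite alphabets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish satisfiable instances from those where at most a $\gamma$-fraction of the edges can be satisfied. Take $\gamma=\delta^4/4$, and let $n$ be the number of right vertices. Let $Q$ be the set of vectors $w=(w_{jb})$ for which there are $z_{ia}\ge0$ with
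\[
\sum_az_{ia}\le1\quad\forall i,\qquad w_{jb}=\sum_{a:\,\phi_{ij}(a)=b}z_{ia}\quad\hbox{for all edges $(i,j)$ and all $b$}.
\]
A satisfying labeling gives $w\in Q$ with $|w|^2=n$. Conversely, given $w\in Q$, choose labels independently with probabilities at least $z_{ia}$ and $w_{jb}$. Edge $(i,j)$ is satisfied with probability at least $\sum_bw_{jb}^2$, so some labeling satisfies at least the fraction $|w|^2/n$ of the edges. Put $\mathcal W=sQ$, where $s$ is rational and $1\le s\delta\sqrt n\le2$. The two cases of Label Cover become the two cases of (\ref{gap}), and linear programming duality represents $Y$ as a projection of a polyhedron of polynomial size. \qed

\subsection{Application in the Gaussian case}
The instances of Theorem \ref{main} arise already when a convex hypothesis is tested against a simple one. Let the observations be $\mathcal N(\mu,I_{m+1})$, with hypotheses $X_1=X\times\{0\}$ and $X_2=\{(0,\delta)\}$, $\delta>0$. At a stage with threshold $r$, the cap used in \cite{JN} must contain the points of $X_1$ within distance $\sqrt{8r}$ of $X_2$. For $\delta^2<8r\le1+\delta^2$ this is problem $(*)$ with $Y=\sqrt{8r-\delta^2}\,B$.

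So for every deterministic rule with $N\ge m$ calls to a barrier oracle there is an $X_1$ for which the set of deferred parameters is larger in size than necessary by the factor (\ref{lower}). The method of Theorem \ref{rand}(i) loses only $(2+\epsilon)^{1/m}$. These statements concern the choice of cuts; they are not lower bounds on the sample size of arbitrary sequential tests.

\appendix
\section{Proof of Proposition \ref{ext}}\label{appA}
Let $\mathsf S_tg(x)=\E\, g(x+\sqrt tG)$, and let $a_y(x)=y^Tx-\frac12|y|^2$ be the tangent to $\frac12|x|^2$ at $y$. We interpolate the tangents at the points of $P$ by a convex function with Laplacian $O(L)$, smooth it at a variable scale, and then make the agreement with $\frac12|x|^2$ exact.

\paragraph{1$^0$. An interpolant with small Laplacian.} Put $q=2L$. For every $y\in\bbr^m$ define
\[
V_y=\Big\{\frac{p-y}{|p-y|}:p\in P,\ p\ne y\Big\},\qquad
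b_y(x)=a_y(x)+\frac12\Big(\sum_{v\in V_y}|v^T(x-y)|^q\Big)^{2/q}.
\]
If $p=y+tv\in P$ with $v\in V_y$, then $a_p(x)-a_y(x)=t\,v^T(x-y)-t^2/2\le\frac12(v^T(x-y))^2$. Hence $a_p\le b_y$ for all $p\in P$ and all $y$.

The function $\frac12\|s\|_q^2$ has a Lipschitz gradient, and for $s\neq0$ its Hessian is at most $(q-1)\|s\|_q^{2-q}\,{\rm diag}(|s_v|^{q-2})$. By H\"older's inequality, $\Delta b_y\le(q-1)N^{2/q}\le6L$ almost everywhere. Therefore $\mathsf S_tb_y\le b_y+3Lt$.

Let $U_*$ be the largest convex function lying below all the $b_y$. Since $b_y(y)=\frac12|y|^2$,
\begin{equation}\label{Ustar}
\max_{p\in P}a_p(x)\le U_*(x)\le\min\{\tfrac12|x|^2,\ b_0(x)\},\qquad b_0(x)\le\tfrac32\max_{v\in V\cup\{0\}}(v^Tx)^2.
\end{equation}
The function $\mathsf S_tU_*-3Lt$ is convex and lies below all the $b_y$, so $\mathsf S_tU_*\le U_*+3Lt$. The smooth convex function $U=\mathsf S_1U_*$ inherits this inequality. Letting $t\to0$ in it, we obtain
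\begin{equation}\label{U}
U_*\le U\le U_*+3L,\qquad 0\le\Delta U\le6L,\qquad0\preceq\nabla^2U\preceq6LI.
\end{equation}

\paragraph{2$^0$. Smoothing at a variable scale.} Fix a probability density $\varphi$ which is the square of a smooth function supported in $[1,2]$. Let $\sigma$ have density $\varphi$ and be independent of $G$. For $1<T<4H$ put
\[
W(z,T)=\E\,U(z+\sqrt{\sigma T}\,G),\qquad\hbox{so that}\quad U(z)\le W(z,T)\le U(z)+6LT.
\]
Subscripts $T$ and $h$ will denote derivatives in $T$ and along a direction $h$ in $z$. By the heat equation,
\[
W_T=\frac12\int\frac{\tau}{T^2}\,\varphi(\tau/T)\,\mathsf S_\tau\Delta U(z)\,d\tau\in[0,6L].
\]
Differentiating the kernel in $T$, and using $(\mathsf S_\tau g)_h=\tau^{-1/2}\E[g(z+\sqrt\tau G)\,h^TG]$, we get
\begin{equation}\label{W1}
|W_{TT}|\le CL/T,\qquad|W_{TTT}|\le CL/T^2,\qquad|W_{hTT}|\le CL|h|/T^{3/2}.
\end{equation}
Next, $W_{hh}=\E Q$, where $Q=h^T\nabla^2U(z+\sqrt{\sigma T}G)\,h\in[0,6L|h|^2]$. In the same way,
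\[
W_{hhT}=-\frac1T\,\E\Big[Q\Big(1+\frac{\sigma\varphi'(\sigma)}{\varphi(\sigma)}\Big)\Big],\qquad
W_{hhh}=\E\Big[Q\,\frac{h^TG}{\sqrt{\sigma T}}\Big].
\]
To the first expectation apply the Cauchy--Schwarz inequality, noting that $\int(\varphi')^2/\varphi<\infty$ and $\E Q^2\le6L|h|^2W_{hh}$. Split the second according to whether $|h^TG|\le\gamma|h|$, where $\gamma^2=2\ln(LT)\le CL$. The contribution of the opposite event to $\E|h^TG|$ is at most $|h|\exp(-\gamma^2/2)=|h|/(LT)$. This gives
\begin{equation}\label{W2}
|W_{hhT}|\le\frac{C|h|}{T}\sqrt{LW_{hh}},\qquad
|W_{hhh}|\le\frac{C|h|}{\sqrt T}\Big(\sqrt L\,W_{hh}+\frac{|h|^2}T\Big).
\end{equation}
Finally, $W(z,s^2)$ is jointly convex in $(z,s)$. By the chain rule, along a direction $(h,k)$ in $(z,T)$ we have $W''\ge-W_Tk^2/(2T)\ge-3Lk^2/T$. Hence
\[
\widehat W(z,T)=W(z,T)+3LT\ln T\quad\hbox{is convex.}
\]

\paragraph{3$^0$. A self-concordant approximate interpolant.} On the domain $\sqrt{1+|w|^2}<T<4H$ define
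\[
\Psi(x,w,T)=\tfrac12|x-w|^2+\widehat W(x+w,T)+LT\ln T+\frac{|w|^2}T-\ln(T^2-|w|^2-1)-\ln\Big(1-\frac T{4H}\Big).
\]
All six terms are convex, and $\Psi\to+\infty$ at the boundary. Along a direction $(\dot x,\dot w,k)$, the second derivatives of the first, third and fourth terms are
\[
|\dot x-\dot w|^2,\qquad Lk^2/T,\qquad (2/T)\,|\dot w-wk/T|^2.
\]
So $\Psi$ is nondegenerate. Normalize the direction by $\Psi''=1$, and put $h=\dot x+\dot w$. Since $|w|<T$ and $T>1$,
\[
|k|\le\sqrt{T/L},\qquad|\dot w|\le2\sqrt T,\qquad|h|\le5\sqrt T.
\]
By convexity of $\widehat W$ and (\ref{W1}),
\[
W_{hh}\le2\widehat W''[(h,k)]+2\widehat W''[(0,k)]\le2+CLk^2/T\le C.
\]
Now (\ref{W1}) and (\ref{W2}) show that $|W_{hhh}|\le C\sqrt L$, and that $|W_{hhT}k|$, $|W_{hTT}k^2|$ and $|W_{TTT}k^3|$ are at most $C$. The third derivatives of $LT\ln T$ and $|w|^2/T$ equal their second derivatives multiplied by $-k/T$ and $-3k/T$ respectively, so they are bounded too. The last two terms of $\Psi$ are 2-s.c. Thus $\Psi$ is $C\sqrt L$-s.c. By fact C,
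\[
\Phi_1(x)=\tfrac12\min_{w,T}\Psi(x,w,T)
\]
is a smooth $C\sqrt L$-s.c. function on $\bbr^m$. It has the following properties:
\begin{gather}
\max_{p\in P}a_p(x)\le\Phi_1(x)\le\tfrac12|x|^2+11L,\qquad\nabla^2\Phi_1\preceq4LI,\label{P1}\\
\Phi_1(x)\le3\max_{v\in V\cup\{0\}}(v^Tx)^2+CL^2H\quad\hbox{for }|x|\le H.\label{P2}
\end{gather}
Indeed, $LT\ln T\ge\ln(T^2)$, so (\ref{Ustar}) and (\ref{U}) give $\Psi\ge a_p(x-w)+a_p(x+w)=2a_p(x)$. The upper bound on $\Phi_1$ in (\ref{P1}) follows by taking $(w,T)=(0,2)$, and (\ref{P2}) by taking $(w,T)=(x,2H)$ and using $\ln(2H)\le CL$. The Hessian of $2\Phi_1$ is at most $\nabla^2_{xx}\Psi\preceq(1+6L)I$.

\paragraph{4$^0$. Exact agreement.} Let $D(x)=\frac12|x|^2+11L-\Phi_1(x)$ and $D_0=12L$. By (\ref{P1}),
\[
0\le D(x)\le\tfrac12|x-p|^2+11L\qquad\forall p\in P,
\]
so $D<D_0$ on $P+B$. Since $\nabla^2D\preceq I$, we have $0\le D(x-\nabla D(x))\le D(x)-\frac12|\nabla D(x)|^2$, that is,
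\begin{equation}\label{gradD}
|\nabla D|^2\le2D.
\end{equation}
Fix a smooth function $\beta:\bbr\to[0,1]$ equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Put $\alpha=\frac12-\frac1L$, and define $\eta$ by
\[
\eta(0)=0,\qquad\eta'(t)=\exp\Big(-\alpha\int_0^t\beta(s/D_0)\,\frac{ds}s\Big).
\]
Then $\eta(t)=t$ for $t\le D_0$, and $t\eta'(t)\ge D_0$ for $t\ge D_0$. For all $t>0$,
\[
0<\eta'\le\min\{1,(2D_0/t)^\alpha\},\qquad 0\le-\eta''\le\alpha\eta'/t,\qquad|\eta'''|\le C\eta'/t^2.
\]
We claim that
\[
\Phi=\Phi_1-11L+\eta(D)
\]
is the required function. It equals $\frac12|x|^2$ wherever $D\le D_0$, which proves (\ref{exta}). For $|x|\le H$ we have $D\le12LH^2\le12LN^8$, and hence $\eta(D)\le C\sqrt L\,D^{1/2+1/L}\le CLH$. Together with (\ref{P2}), this proves (\ref{extb}).

It remains to verify nondegeneracy and self-concordance where $D\ge D_0$. Below, the derivatives of $\eta$ are evaluated at $D$. Along a direction $h$, (\ref{gradD}) gives
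\[
\Phi''=(1-\eta')\Phi_1''+\eta'|h|^2+\eta''(D')^2\ge(1-\eta')\Phi_1''+\frac2L\,\eta'|h|^2.
\]
So $\Phi$ is nondegenerate. Normalize $h$ by $\Phi''=1$. Then, using (\ref{P1}) and (\ref{gradD}),
\[
(1-\eta')\Phi_1''\le1,\qquad\eta'|h|^2\le\frac L2,\qquad\Phi_1''\le1+2L^2,\qquad
\Big(\frac{D'}D\Big)^2\le\frac{2|h|^2}D\le\frac L{D\eta'}\le1.
\]
In the expression
\[
\Phi'''=(1-\eta')\Phi_1'''+3\eta''D'\,(|h|^2-\Phi_1'')+\eta'''(D')^3
\]
the three terms are therefore bounded in absolute value by $C\sqrt{L\Phi_1''}\le CL^{3/2}$, by $C(\eta'|h|^2+\Phi_1'')\le CL^2$, and by $C\eta'|h|^2\le CL$. Thus $\Phi$ is $CL^2$-s.c. \qed

\section{Proof of Proposition \ref{twom}}\label{appB}
For $u\in\bbr^m$ let $y_u$ minimize $u^Ty$ over $Y$, and put $\ell_u(x)=u^T(x-y_u)$. This is a cut, and $\Opt=\pi(\ell_{u_*})$ for some unit vector $u_*$. Each cap $X_{\ell_u}$ contains half of $B$. Let $\dep(x)$ be the least fraction of $\vol X$ lying in a closed half-space which contains $x$.

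\begin{lemma}\label{ell}
Let $\theta\in(0,1)$. Suppose that a routine returns, for every $u$, a point $x(u)$ with $\ell_u(x(u))\ge0$. With $O(m^2\ln(mR/\theta))$ calls to it, the ellipsoid method generates a list of vectors, one of which satisfies $\dep(x(u))\le(1+\theta)\Opt$.
\end{lemma}
{\bf Proof.} For a unit vector $u$ we have $u\in X$ and $\ell_u(u)\ge1$. The homothety $x\mapsto(x+su)/(1+s)$ therefore gives
\begin{equation}\label{hom}
\pi(\ell_u+t+s)\le(1+s)^m\pi(\ell_u+t),\qquad s,t\ge0.
\end{equation}
Also $|\ell_{u'}-\ell_{u_*}|\le2R|u'-u_*|$ on $X$. Hence $\pi(\ell_{u'})\le(1+\theta)\Opt$ for all $u'$ in the ball $B_*$ of radius $\theta/(4mR)$ around $u_*$.

Start the ellipsoid method \cite{GLS} from $2B$. At a center $u$, cut with the vector $x(u)-y_u$, and stop if it vanishes. If $\dep(x(u))>(1+\theta)\Opt$, then for all $u'\in B_*$
\[
(u')^T(x(u)-y_u)\le\ell_{u'}(x(u))<0\le u^T(x(u)-y_u).
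\]
So the vector is nonzero and the step retains $B_*$. By the decrease of volume, this can go on for only $O(m^2\ln(mR/\theta))$ steps. \qed

\medskip
To define $x(u)$ we use the construction of Betke and Henk \cite{BH} in the cap $K=X_{\ell_u}$. For $i=1,\dots,m$ choose a unit vector $g_i$ orthogonal to $d_1,\dots,d_{i-1}$. By the ellipsoid method, find $a_i,b_i\in K$ such that, with $d_i=b_i-a_i$, the width of $K$ along $g_i$ is at most $1.1\,g_i^Td_i$. The matrix $[g_i^Td_j]$ is triangular, so
\[
\vol K\le1.1^m J(u),\qquad J(u)=|\det[d_1,\dots,d_m]|.
\]
Let $x(u)$ be the center of the parallelepiped $\frac1m\sum_i[a_i,b_i]\subset K$. Then $\dep(x(u))\vol X\ge J(u)/(2m^m)$. Apply Lemma \ref{ell} with $\theta=0.1$, and return the listed cut with the smallest $J(u)$. Its loss is at most $1.1\cdot2.2^{1/m}m\le2m$. \qed

\section{Proof of Theorem \ref{rand}(i)}\label{appC}
We use the following results.
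\begin{itemize}
\item For a convex body given by a separation oracle and by inscribed and circumscribed balls, almost uniform sampling and volume estimation to a given relative accuracy take randomized polynomial time \cite{DFK}. The average of sufficiently many samples is, with high probability, a point such that every half-space containing it holds at least the fraction $0.36$ of the body \cite{Gr,BV}.
\item Every log-concave random vector $\xi$ satisfies ${\rm Var}\,g(\xi)\le C\|{\rm Cov}\,\xi\|\,\E|\nabla g(\xi)|^2$ for locally Lipschitz $g$. This is the Kannan--Lov\'asz--Simonovits conjecture, proved in the preprint \cite[Theorem 1.1]{BKL} on the basis of a criterion of Song and Zhang.
\item For $d_1\times d_2$ matrices $M_i$ one has $\Prob\{\|\sum G_iM_i\|\ge t\}\le(d_1+d_2)\exp(-t^2/(2\nu))$, where $\nu=\max\{\|\sum M_iM_i^T\|,\|\sum M_i^TM_i\|\}$ and $\|\cdot\|$ is the spectral norm \cite[Theorem 1.5]{Tr}.
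\end{itemize}
All subroutines are run with small enough failure probabilities. Step $1^0$ lists a cut with $\pi\le2\Opt$ if $\Opt\le1/3$. Steps $2^0$--$4^0$ list a cut with $\pi\le2\Opt+\epsilon/6$, which is at most $(2+\epsilon/2)\Opt$ if $\Opt>1/3$. It then suffices to estimate the volumes of all listed caps to relative accuracy $\epsilon/20$ and return the best.

\paragraph{1$^0$. Small caps.} Given $u$, estimate $\pi=\pi(\ell_u)$ within 1\%. If the estimate is at least $0.66$, let $K=X$. Otherwise find $t\ge0$ such that $K=X_{\ell_u+t}$ has $1.45\pi\le\vol K/\vol X\le1.55\pi$; by (\ref{hom}), bisection does this in polynomial time. In both cases $\ell_u$ is negative on less than the fraction $0.36$ of $K$. So the sample average $x(u)$ in $K$ satisfies
\[
\ell_u(x(u))\ge0,\qquad\dep(x(u))\ge\min\{0.36,\ 0.52\,\pi\}.
\]
If $\Opt\le1/3$, Lemma \ref{ell} with $\theta=0.01$ lists a cut with $\pi\le2\Opt$.

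\paragraph{2$^0$. A comparison on the line.} We claim that there are $k\ge3$ and $\tau>0$, depending only on $\epsilon$, with the following property. Let $\zeta,\zeta'$ be real log-concave random variables ($\zeta$ may be constant) whose cumulants of orders $3,\dots,k$ differ by at most $\tau$, and let
\[
\E\zeta\le\E\zeta'+\tau,\qquad{\rm Var}\,\zeta\le1+\tau,\qquad|{\rm Var}\,\zeta'-1|\le\tau.
\]
Then $\Prob\{\zeta\ge0\}\le2\Prob\{\zeta'\ge0\}+\epsilon/6$.

Otherwise take counterexamples $\zeta_n,\zeta_n'$ with $k=n$ and $\tau=1/n$. They have $\Prob\{\zeta_n\ge0\}\ge\epsilon/6$ and $\Prob\{\zeta'_n\ge0\}\le1/2$, so both sequences of means are bounded, by Chebyshev's inequality. Log-concavity gives uniform exponential tails. Along a subsequence, therefore, the laws and all moments converge to those of log-concave variables $\zeta,\zeta'$. The limits have equal cumulants of all orders $\ge3$, and their Laplace transforms are finite near 0. So $\zeta'$ is distributed as $\zeta$ plus an independent, possibly degenerate, Gaussian variable with nonnegative mean. Since $\zeta'$ has a density,
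\[
\limsup\Prob\{\zeta_n\ge0\}\le\Prob\{\zeta\ge0\}\le2\Prob\{\zeta'\ge0\}=2\lim\Prob\{\zeta_n'\ge0\},
\]
a contradiction.

\paragraph{3$^0$. Cumulant tensors.} Let $\xi$ be uniform in $X$, $\Lambda(u)=\ln\E\exp(u^T\xi)$ and $\kappa_j=\nabla^j\Lambda(0)$. Let $\delta\in(0,1)$ be small in terms of $k$ and $\tau$, and let $C_k$ denote constants depending only on $k$. From polynomially many samples we find affine coordinates in which $|\E\xi|\le\delta$ and $\|{\rm Cov}\,\xi-I\|\le\delta$. We also find symmetric tensors $\widehat\kappa_j$, $3\le j\le k$, within Frobenius distance $\delta$ of $\kappa_j$. From now on $\ell_u$ and $u_*$ refer to these coordinates.

We claim that for $a,b\ge1$ and $3\le a+b\le k$, the tensor $\kappa_{a+b}$, viewed as an $m^a\times m^b$ matrix, has spectral norm at most $C_k$. The same then holds for $\widehat\kappa_{a+b}$. As in \cite{BKL}, we expand exponential tilts:
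\[
\exp(u^Tx-\Lambda(u))=\sum_{a\ge0}\langle A_a(x),u^{\otimes a}\rangle,
\]
with symmetric tensors $A_a(x)$. Here $A_0=1$, $\E A_a(\xi)=0$ for $a\ge1$, and $\partial_i\langle A_a,T\rangle=\langle A_{a-1},T[e_i]\rangle$ for symmetric $T$, where $T[e_i]$ is the contraction with the $i$-th basis vector. The Poincar\'e inequality and induction give $\E\langle A_a(\xi),T\rangle^2\le C^a|T|^2$. So the $m^a\times m^b$ matrices $B_{ab}=\E A_a(\xi)A_b(\xi)^T$ have norms at most $C^{(a+b)/2}$. Now compare the terms of degree $a$ in $u$ and degree $b$ in $w$ in the identity
\[
\Lambda(u+w)-\Lambda(u)-\Lambda(w)=\ln\Big(1+\sum_{a,b\ge1}(u^{\otimes a})^TB_{ab}\,w^{\otimes b}\Big).
\]
This expresses $\kappa_{a+b}$ as a linear combination of Kronecker products of the matrices $B_{a'b'}$, multiplied on both sides by the orthogonal projectors onto symmetric tensors. The coefficients depend only on $a$ and $b$, and the claim follows.

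\paragraph{4$^0$. Guessing the higher cumulants.} View $\widehat\kappa_j[u]$ as an $m\times m^{j-2}$ matrix, and define the seminorm $\|u\|_*=\max_{3\le j\le k}\|\widehat\kappa_j[u]\|$. By $3^0$ with $a=1$ and $a=2$, we have $\|u\|_*\le C_k|u|$, and the matrices $M_i=\widehat\kappa_j[e_i]$ have $\nu\le C_k$. Hence $z=sG$, with $s=\delta/(C_k\sqrt{\ln m})$, satisfies $\Prob\{\|z\|_*\le\delta\}\ge1/2$. We now shift the Gaussian density, as in the proof of the dual Sudakov inequality \cite[section 3.3]{LT}:
\[
\Prob\{\|z-u_*\|_*\le\delta\}=\exp\Big(-\frac1{2s^2}\Big)\,\E\Big[\mathbf 1_{\{\|z\|_*\le\delta\}}\cosh\frac{u_*^Tz}{s^2}\Big]\ge\tfrac12\,m^{-C_k/\delta^2}.
\]
So among polynomially many independent copies of $z$, with high probability one has $\|z-u_*\|_*\le\delta$. For each copy, run polynomially many steps of the ellipsoid method on the convex problem
\[
\min_u\Big\{\ell_u(0)=\max_{y\in Y}(-u^Ty):\ |u|\le1+\delta,\ \ \|u-z\|_*\le2\delta\Big\},
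\]
and list the resulting cut, if any. For the successful copy the feasible set contains a ball of radius $\delta/C_k$ around $u_*$, and we obtain a feasible $u$ with $\ell_u(0)\le\ell_{u_*}(0)+\delta$. Since $\|u-u_*\|_*\le3\delta$, telescoping gives
\[
|\langle\kappa_j,\,u^{\otimes j}-u_*^{\otimes j}\rangle|\le C_k\delta,\qquad3\le j\le k.
\]
For small $\delta$, the variables $\zeta=\ell_u(\xi)$ and $\zeta'=\ell_{u_*}(\xi)$ satisfy the assumptions of $2^0$. Therefore $\pi(\ell_u)\le2\Opt+\epsilon/6$. \qed

\end{document}
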